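# Lattice-Boundedness of Convex Set-valued Maps and an Entropy Criterion for Cones with Empty Interior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower continuous convex map into the upper closed subsets of an ordered Banach space is locally lattice-bounded above if the ordering cone has interior points. We study cones with empty interior. We show that the conclusion persists under a condition that balances the metric entropy of the Fréchet domain against the cost of bounding finitely many vectors from above. For separable image spaces, the condition is also necessary if the domain embeds into a countable power of a uniformly convex space. For the classical cones it is necessary on every domain. In particular, interior points are indispensable on every infinite-dimensional Banach domain when the image space is separable, and the domains on which every generating cone suffices are exactly the nuclear spaces.

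## 1 Introduction

Duality theorems for set-valued convex functions need a regularity condition, and the scalar condition of continuity at one point has several set-valued versions. Heyde and Schrage [9] compared them for maps into the lattice $\mathcal F(Z,C)$ of upper closed subsets of a space $Z$ preordered by a cone $C$; see also the survey [8]. Lower continuity is a topological version. Local lattice-boundedness from above, which for convex maps equals upper lattice-semicontinuity, is an order-theoretic one. For convex maps the second implies the first, and the converse is proved in [9] when $\operatorname{int}C\ne\emptyset$.

This assumption excludes the usual cones of $L_p$, $\ell_p$ ($p<\infty$) and $c_0$. We therefore ask: *for which domains $X$ and cones $C$ is every lower continuous convex map locally lattice-bounded above?*

Let $\delta(n)$ measure the norm needed for a common upper bound of $n$ positive vectors of the unit ball, and let $N(V,\varepsilon U)$ denote covering numbers in $X$. Our criterion is that every neighborhood $U$ of zero contains a neighborhood $V$ of zero with

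$$\delta\big(N(V,\varepsilon U)^{\varepsilon}\big)\le 1/\varepsilon\qquad\text{for all small }\varepsilon>0. \tag{E}$$

For generating cones, (E) is always sufficient. If $Z$ is separable and $\operatorname{int}C=\emptyset$, it is also necessary whenever $X$ is defined by Hilbert seminorms, or by $L_p$-seminorms with a fixed $1<p<\infty$. For the cones of $L_p$ and $c_0$ it is necessary without any assumption on $X$. An example shows that necessity cannot hold for all pairs $(X,C)$.

For single-valued convex operators, the opposite implication, from order boundedness to continuity, is governed by normality of the cone; see Borwein [4], Carioli and Veselý [5] and Cobzaş [6]. The closest work in our direction concerns linear maps: majorizing operators into Banach lattices [15, Chapter IV] and the operator descriptions of nuclear and Schwartz spaces [16]. Our Corollary 4.8 is a convex set-valued counterpart of that classical theory. We are not aware of an earlier criterion for general cones, or of an earlier converse to the result of [9].

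Section 2 fixes the notation. Sufficiency of (E) is proved in Section 3. Section 4 treats necessity and gives examples. In Section 5 we derive an estimate for the multipliers in the duality formula of [9].

## 2 Basic notions and notation

Throughout, $X\neq\{0\}$ is a real Fréchet space and $\mathcal U$ is its family of closed absolutely convex neighborhoods of zero. For $U\in\mathcal U$ and $u\in X^*$ we put $|u|_U=\sup_{x\in U}u(x)$ and $U^\circ=\{u:|u|_U\le1\}$. We write $\operatorname{aco}A$ for the absolutely convex hull, with $\operatorname{aco}\emptyset=\{0\}$. The least number of translates of $\varepsilon U$ covering a set $Q$ is $N(Q,\varepsilon U)\le\infty$. The space $X$ is a *Schwartz space* if every $U\in\mathcal U$ admits $V\in\mathcal U$ with $N(V,\varepsilon U)<\infty$ for all $\varepsilon>0$.

Further, $Z$ is a real Banach space with closed unit ball $B$, and $C\ne Z$ is a nonempty closed convex cone. We write $w\ge z$ for $w-z\in C$ and set

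$$B_+=B\cap C,\qquad C^-=\{z^*\in Z^*:z^*\le0\text{ on }C\},\qquad \mathcal F(Z,C)=\{A\subseteq Z:A=\operatorname{cl}(A+C)\}.$$

A map $f:X\to\mathcal F(Z,C)$ is *convex* if its graph is convex. Its domain is $\operatorname{dom}f=\{x:f(x)\neq\emptyset\}$. Its *scalarizations* are $\varphi_{(f,z^*)}(x)=\inf_{z\in f(x)}(-z^*(z))$ for $z^*\in C^-\setminus\{0\}$. At $x_0\in\operatorname{dom}f$, the map is called

- *lower continuous* (l.c.) if every open set that meets $f(x_0)$ meets $f(x)$ for all $x$ near $x_0$;
- *efficient* (eff.) if some bounded set meets $f(x)$ for all $x$ near $x_0$;
- *locally lattice-bounded above* (l-b.a.) if some $a\in Z$ belongs to $f(x)$ for all $x$ near $x_0$.

**Lemma 2.1.** *For a convex map $f$ and $x_0\in\operatorname{dom}f$, lower continuity, efficiency, and upper semicontinuity of all scalarizations at $x_0$ are equivalent.*

*Proof.* By [9, Section 3], the first two properties are equivalent and imply the third. The rest is a standard Baire argument. Under the third property, $\operatorname{dom}f$ contains an open convex neighborhood of $x_0$, on which each scalarization is finite and continuous or identically $-\infty$. On this neighborhood the function

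$$\operatorname{dist}(0,f(x))=\max\Big\{0,\sup_{z^*\in C^-,\,\|z^*\|=1}\varphi_{(f,z^*)}(x)\Big\}$$

is finite, convex and lower semicontinuous. It is therefore continuous, so $f$ is efficient at $x_0$. ∎

**Definition 2.2.** The pair $(X,C)$ has property **(LB)** if every convex $f:X\to\mathcal F(Z,C)$ that is l.c. at a point of its domain is l-b.a. at that point.

Property (LB) forces $C-C=Z$. Indeed, applied to $f(x)=u(x)z+C$ with $0\neq u\in X^*$, it gives $a\in Z$ and $t>0$ with $a\pm tz\in C$. **From now on we assume $C-C=Z$.** By the open mapping theorem for closed convex processes [17, Section 1.3], $B_+-B_+$ is then a neighborhood of zero.

**Definition 2.3.** For an integer $n\ge1$ let

$$\delta(n)=\sup_{z_1,\dots,z_n\in B_+}\ \inf\{\|w\|:w\ge z_1,\dots,w\ge z_n\}.$$

We set $\delta(t)=\delta(\lceil t\rceil)$ for real $t\ge1$, and $\delta(\infty)=\infty$.

The function $\delta$ is nondecreasing, and

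$$1\le\delta(n)\le n,\qquad \delta(st)\le\delta(s)\delta(t).$$

The bound $\delta(n)\le n$ follows by summing the vectors. Submultiplicativity follows by bounding them in groups and then bounding the resulting upper bounds. If $\delta(1)<1$, submultiplicativity gives $\delta(1)=0$. Then $C\subseteq-C$ by closedness, and so $C=Z$, which was excluded.

For the usual cones, $\delta\equiv1$ in $c_0$, and $\delta(n)=n^{1/p}$ in every infinite-dimensional $L_p$, $1\le p<\infty$.

For $\gamma>0$ we say that **(E$_\gamma$)** holds if every $U\in\mathcal U$ contains some $V\in\mathcal U$ with

$$\delta\big(N(V,\varepsilon U)^{\varepsilon^\gamma}\big)\le\varepsilon^{-\gamma}\qquad\text{for all small }\varepsilon>0.$$

Thus (E) is (E$_1$). It implies that $X$ is a Schwartz space, and it is equivalent to this if the sequence $\delta(n)$ is bounded.

**Lemma 2.4.** *The conditions* (E$_\gamma$), $\gamma>0$, *are equivalent.*

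*Proof.* The condition weakens as $\gamma$ increases, so it suffices to pass from $\gamma$ to $3\gamma/4$. Choose $V$ for $U$, and $W$ for $V$, according to (E$_\gamma$). Let $M$ be the larger of $N(W,\varepsilon V)$ and $N(V,\varepsilon U)$, and put $\eta=\varepsilon^2$. Then $N(W,\eta U)\le M^2$. For small $\varepsilon$ we have $2\eta^{3\gamma/4}\le\varepsilon^\gamma$, and hence

$$\delta\big(N(W,\eta U)^{\eta^{3\gamma/4}}\big)\le\delta\big(M^{\varepsilon^\gamma}\big)\le\varepsilon^{-\gamma}\le\eta^{-3\gamma/4}.\qquad∎$$

## 3 Sufficiency of the entropy condition

We use chaining in the manner of Dudley [7], with polytopes in place of nets. A convex map needs to be bounded only at the vertices of a polytope, and this produces the exponent $\varepsilon$ in (E).

**Lemma 3.1.** *Suppose that for every $U\in\mathcal U$ there are $V\in\mathcal U$, nonempty finite sets $A_k\subseteq U$ and numbers $t_k>0$ such that $\sum_kt_k\delta(|A_k|)<\infty$ and*

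$$V\subseteq\bigcup_m\Big(\sum_{k\le m}t_k\operatorname{aco}A_k\Big)+\varepsilon U\qquad\text{for every }\varepsilon>0.$$

*Then* (LB) *holds.*

*Proof.* Let $f$ be convex and l.c. at $x_0\in\operatorname{dom}f$. After translations, $x_0=0$ and $0\in f(0)$. Since $B_+-C$ is a neighborhood of zero, there is $U\in\mathcal U$ such that $f(x)$ meets $B_+-C$ for all $x\in U$. Since $f(x)+C\subseteq f(x)$, we can choose $z(x)\in f(x)\cap B_+$.

Take $V$, $A_k$ and $t_k$ for this $U$. Multiplying $V$ and the $t_k$ by a common factor, we may assume $\sum_k t_k\le1/2$. Choose an upper bound $w_k$ of $\{z(\pm x):x\in A_k\}$ with $\|w_k\|\le3\delta(|A_k|)$. Then $w_k\in C$, and $w_k\in f(x)$ for all $x\in\operatorname{aco}A_k$. The series $a=\sum_kt_kw_k$ converges, and $a$ dominates its partial sums.

Let $x\in V$ and $0<\varepsilon\le1/2$. Write $x=\sum_{k\le m}t_kx_k+\varepsilon y$ with $x_k\in\operatorname{aco}A_k$ and $y\in U$. Convexity and $0\in f(0)$ give

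$$\sum_{k\le m}t_kw_k+\varepsilon z(y)\in f(x).$$

Hence $a+\varepsilon z(y)\in f(x)$, so $\operatorname{dist}(a,f(x))\le\varepsilon$. As $f(x)$ is closed, $a\in f(x)$. ∎

The selection in the next proof is a variant of convexified packing [1].

**Lemma 3.2.** *Let $Q\ne\emptyset$ be absolutely convex, $U\in\mathcal U$, $\varepsilon>0$ and $s\in\mathbb N$. If $N:=N(Q,\frac{\varepsilon}{2s}U)$ is finite, then there is a nonempty set $A\subseteq Q$ with*

$$|A|\le sN^{1/s},\qquad Q\subseteq2s\operatorname{aco}A+\varepsilon U.$$

*Proof.* For as long as possible, choose $x_i\in Q$ outside $2s\operatorname{aco}\{x_1,\dots,x_{i-1}\}+\varepsilon U$. Suppose that $M\ge s$ points have been chosen.

The sums over two different $s$-element sets of indices differ by one term $\pm x_i$ and at most $2s-1$ terms $\pm x_j$ with $j<i$. Their difference is therefore not in $\varepsilon U$. The corresponding averages belong to $Q$, and no translate of $\frac\varepsilon{2s}U$ contains two of them. Thus $(M/s)^s\le\binom Ms\le N$.

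The selection therefore stops after at most $sN^{1/s}$ steps. Let $A$ consist of the selected points, or let $A=\{0\}$ if there are none. ∎

**Theorem 3.3.** *Condition* (E) *implies* (LB).

*Proof.* Given $U\in\mathcal U$, choose $V$ according to (E$_{1/16}$), which holds by Lemma 2.4. Put $Q(\tau)=V\cap\tau U$ and $s=\lceil\tau^{-1/4}\rceil$. There is $\tau_0\in(0,1)$ such that, for all $0<\tau\le\tau_0$,

$$3s\le\tau^{-1/3},\qquad \delta\big(N(V,\tau^4U)^{1/s}\big)\le\tau^{-1/4}\le s.$$

Apply Lemma 3.2 to $Q(\tau)$ with $\varepsilon=\tau^3$. Since $\tau^3/(2s)\ge\tau^4$, we obtain $A(\tau)\subseteq Q(\tau)$ with $\delta(|A(\tau)|)\le s^2$ and $Q(\tau)\subseteq2s\operatorname{aco}A(\tau)+\tau^3U$. The remainder in such a decomposition also lies in $(2s+1)V$. Consequently,

$$Q(\tau)\subseteq2s\operatorname{aco}A(\tau)+3s\,Q(\tau^3). \tag{1}$$

Let $\tau_{k+1}=\tau_k^3$, and let $s_k$ be the corresponding values of $s$. Put $M_0=1$ and $M_{k+1}=3s_kM_k$. By induction, $M_k\le\tau_k^{-1/6}$. Set $A_k=\tau_k^{-1}A(\tau_k)\subseteq U$ and $t_k=2s_kM_k\tau_k$. Iterating (1) gives

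$$Q(\tau_0)\subseteq\sum_{k=0}^mt_k\operatorname{aco}A_k+\tau_{m+1}^{5/6}U\qquad(m\ge0).$$

Moreover, $s_k\le2\tau_k^{-1/4}$ implies

$$t_k\delta(|A_k|)\le2s_k^3\tau_k^{5/6}\le16\tau_k^{1/12},$$

which is summable. Since $Q(\tau_0)\in\mathcal U$, Lemma 3.1 applies. ∎

## 4 Necessity of the entropy condition

We first turn (LB) into a statement about real-valued convex functions.

**Definition 4.1.** A *$(U,V,\varepsilon)$-system of size $n$* consists of convex functions $g_1,\dots,g_n:X\to[0,\infty)$ with $\sum_ig_i\le1$ on $U$ and $\sup_Vg_i\ge\varepsilon$ for every $i$. For $U,V\in\mathcal U$ we write $V\prec U$ if $V\subseteq U$ and there is a constant $K$ such that $\delta(n)\le K/\varepsilon$ whenever $\varepsilon>0$ and such a system exists.

**Lemma 4.2.** *If* (LB) *holds, then every $U\in\mathcal U$ admits some $V\prec U$.*

*Proof.* Suppose not, and take a decreasing base $V_k\subseteq U$ in $\mathcal U$. There are $(U,V_k,\varepsilon_k)$-systems $(g_{k,i})_{i\le n_k}$ with $\varepsilon_k\delta(n_k)>4^k$. Choose $z_{k,1},\dots,z_{k,n_k}\in B_+$ whose common upper bounds all have norm greater than $4^k/\varepsilon_k$. Define

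$$g(x)=\sum_{k\ge1}2^{-k}\sum_{i\le n_k}g_{k,i}(x)z_{k,i}\qquad(x\in U).$$

Then $\|g\|\le1$ on $U$. Let $f(x)=g(x)+C$ on $U$ and $f(x)=\emptyset$ elsewhere. This map is convex and efficient at zero, hence l.c. there.

By (LB), some $a$ dominates $g(V_k)$ for all large $k$. All terms of the series belong to the closed cone $C$, so $a\ge2^{-k}\varepsilon_kz_{k,i}$ for all $i\le n_k$. Thus $\|a\|>2^k$ for all large $k$, a contradiction. ∎

Taking squares of functionals in Definition 4.1, we see that $V\prec U$ implies

$$\sum_{i=1}^nu_i^2\le1\text{ on }U\quad\Longrightarrow\quad\min_i|u_i|_V\le\big(K/\delta(n)\big)^{1/2}. \tag{2}$$

We also need the following standard fact.

**Lemma 4.3.** *Let $W\subseteq U$ belong to $\mathcal U$ and let $0<\varepsilon\le1$. If $N(W,2\varepsilon U)>(5/\varepsilon)^m$, there are $x_1,\dots,x_m\in W$ and $u_1,\dots,u_m\in U^\circ$ with*

$$u_i(x_i)\ge\varepsilon,\qquad u_i(x_l)=0\quad(l<i). \tag{3}$$

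*If $N(W,2\varepsilon U)=\infty$, there are infinite sequences with these properties.*

*Proof.* Suppose that $W\subseteq F+\varepsilon U$ for a subspace $F$ of dimension at most $m$. Then $W\subseteq(F\cap2U)+\varepsilon U$, and comparison of volumes gives $N(W,2\varepsilon U)\le(1+4/\varepsilon)^m$, contrary to the assumption. We can therefore choose successively $x_i\in W$ outside $\operatorname{span}\{x_l:l<i\}+\varepsilon U$. The Hahn–Banach theorem supplies $u_i$. ∎

In the next proof, the first case uses a Ramsey argument familiar from the alternating Banach–Saks property [2]. The second uses the following theorem of Josefson–Nissenzweig type [3, 10]: *a Fréchet space is a Schwartz space if and only if every weak\* null sequence in its dual converges uniformly on some neighborhood of zero.*

**Proposition 4.4.** *Let $Z$ be separable and $\operatorname{int}C=\emptyset$. If* (LB) *holds, then $X$ is a Schwartz space.*

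*Proof.* **Case 1: the sequence $\delta(n)$ is unbounded.** Given $U$, choose $W\prec V\prec U$. Assume that $N(W,2\varepsilon U)=\infty$ for some $\varepsilon\le1$, and take infinite sequences satisfying (3).

Let $K$ be the constant for $V\prec U$. Choose a power of two $m$ with $K/\delta(m)\le\varepsilon^2/16$, and a Hadamard matrix $(h_{ji})$ of order $m$. For $n_1<\dots<n_m$ we have

$$\sum_{j=1}^m\Big(\frac1m\sum_{i=1}^mh_{ji}u_{n_i}\Big)^2=\frac1m\sum_{i=1}^mu_{n_i}^2\le1\quad\text{on }U.$$

By (2), there is a row $\theta\in\{-1,1\}^m$ such that

$$\Big|\frac1m\sum_i\theta_iu_{n_i}\Big|_V\le\frac\varepsilon4. \tag{4}$$

By Ramsey's theorem, we may pass to a subsequence for which the same $\theta$ works for every increasing $m$-tuple. This preserves (3).

Put $v_k=(u_{2k}-u_{2k-1})/2\in U^\circ$. Evaluation at $-x_{2k-1}$ shows that $|v_k|_W\ge\varepsilon/2$. Given $k_1<\dots<k_m$, apply (4) with $n_i=2k_i$ when $\theta_i=1$ and $n_i=2k_i-1$ otherwise. Apply it again with the opposite choices, and subtract. This yields

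$$\Big|\frac1m\sum_iv_{k_i}\Big|_V\le\frac\varepsilon4.$$

Hence each $x\in V$ satisfies $v_k(x)>\varepsilon/4$ for fewer than $m$ indices $k$. The functions $(v_k-\varepsilon/4)^+/m$ therefore form $(V,W,\varepsilon/(4m))$-systems of every size. Since $\delta$ is unbounded, this contradicts $W\prec V$.

**Case 2: $\delta(n)\le D$ for all $n$.** Assume that $X$ is not a Schwartz space. Take a weak\* null sequence $(u_n)$ that converges uniformly on no neighborhood of zero. By the Banach–Steinhaus theorem, it lies in some $U^\circ$.

Let $V_k\subseteq U$ be a base in $\mathcal U$. There are $\varepsilon_k>0$ and infinite sets $I_k\subseteq\mathbb N$ with $|u_n|_{V_k}\ge\varepsilon_k$ for $n\in I_k$. Passing to infinite subsets, we make the $I_k$ pairwise disjoint. Choose $z_n\in B_+$, $n\in\mathbb N$, so that $\{z_n:n\in I_k\}$ is dense in $B_+$ for every $k$. Then

$$f(x)=\{z\in C:z\ge u_n(x)z_n\text{ for all }n\}$$

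defines a convex map into $\mathcal F(Z,C)$.

Fix $x\in U$. For $l\ge0$, only finitely many $n$ satisfy $2^{-l-1}<u_n(x)\le2^{-l}$. The corresponding $z_n$ have an upper bound $w_l\in C$ of norm at most $2D$. Thus $\sum_l2^{-l}w_l\in f(x)\cap4DB$, and $f$ is efficient at zero.

By (LB), there are $a$ and $k$ with $a\in f(x)$ for all $x\in V_k$. Then $a\ge\varepsilon_kz_n$ for $n\in I_k$, and density gives $a-\varepsilon_kB_+\subseteq C$. Hence $a+\varepsilon_k(B_+-B_+)\subseteq C$, so $a\in\operatorname{int}C$, a contradiction. ∎

For cones of power growth we use the method of Weyl numbers [12].

**Proposition 4.5.** *If $\delta(n)\ge cn^\beta$ for some $c,\beta>0$ and all $n$, then* (LB) *implies* (E).

*Proof.* Fix an integer $r\ge8/\beta$. Given $U$, choose $W=U_r\prec\dots\prec U_0=U$. Let $S$ be a linear map from a Euclidean space into $X^*$ with $|Sh|_{U_j}\le\rho|h|$, where $j<r$ and $\rho>0$. For orthonormal $h_1,\dots,h_n$ we have $\sum_i(Sh_i)^2\le\rho^2$ on $U_j$. By (2),

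$$\min_i|Sh_i|_{U_{j+1}}\le K_1\rho n^{-\beta/2},$$

where $K_1$ depends only on $c$ and the chosen neighborhoods. A maximal orthonormal family with $|Sh_i|_{U_{j+1}}>K_1\rho n^{-\beta/2}$ therefore has fewer than $n$ members. On its orthogonal complement,

$$|Sh|_{U_{j+1}}\le K_1\rho n^{-\beta/2}|h|. \tag{5}$$

Suppose that (3) holds with $m=2rn$, $x_i\in W$ and $u_i\in U^\circ$. Put $Sh=\sum_ih_iu_i$ for $h\in\mathbb R^m$, so that $|Sh|_U\le\sqrt m|h|$. Applying (5) $r$ times, we find a subspace of dimension $m/2$ on which $|Sh|_W\le\sqrt mK_1^rn^{-4}|h|$.

The operator $Th=((Sh)(x_l))_{l\le m}$ on $\mathbb R^m$ has norm at most $m$, and norm at most $mK_1^rn^{-4}$ on that subspace. Its matrix is triangular by (3). Hadamard's inequality gives

$$\varepsilon^m\le|\det T|\le\big(m^2K_1^rn^{-4}\big)^{m/2},$$

and so $n\le2rK_1^{r/2}/\varepsilon$.

By Lemma 4.3, $\log N(W,\varepsilon U)=O(\varepsilon^{-1}\log(1/\varepsilon))$. Thus $N(W,\varepsilon U)^{\varepsilon^2}\le2$ for small $\varepsilon$, and (E$_2$) holds. Lemma 2.4 completes the proof. ∎

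For arbitrary cones we construct systems from half-spaces with small overlap. We use Pisier's renorming theorem [13] in the following form. A uniformly convex Banach space has an equivalent norm such that, for some $q\ge2$, $1<p\le2$ and $c,T>0$,

$$\Big\|\frac{x+y}2\Big\|^q+c\|x-y\|^q\le\frac{\|x\|^q+\|y\|^q}2,\qquad
\mathbb E\Big\|\sum_{i=1}^n\pm x_i\Big\|\le Tn^{1/p}\max_i\|x_i\|. \tag{6}$$

Here the signs are independent and uniformly distributed.

**Proposition 4.6.** *Let $X$ be isomorphic to a subspace of $G^{\mathbb N}$, where $G$ is a uniformly convex Banach space. If the sequence $\delta(n)$ is unbounded, then* (LB) *implies* (E).

*Proof.* Renorm $G$ as above. The unit balls of positive multiples of the seminorms $(\sum_{i\le j}\|x_i\|_G^q)^{1/q}$ form a base at zero in $X$. These seminorms satisfy (6) with the same $p$ and $q$, though $T$ may vary. It suffices to consider the unit ball $U$ of one such seminorm $\|\cdot\|$. Choose $V\prec U$, with constant $K$. Fix $0<\varepsilon<1$ and put $L=\lfloor1/(c\varepsilon^q)\rfloor+1$.

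*Construction.* We choose half-spaces $H_1,H_2,\dots$ recursively. For a set $F$ of at most $L$ indices already used, put

$$D_F=U\cap\bigcap_{j\in F}H_j,\qquad m_F=\inf_{x\in D_F}\|x\|^q.$$

Whenever $D_F\ne\emptyset$, fix once and for all $x_F\in D_F$ with $\|x_F\|^q\le m_F+c\varepsilon^q/2$. We take $x_\emptyset=0$. Let $A_i$ consist of these points for $F\subseteq\{1,\dots,i\}$, so that $|A_i|\le(i+1)^L$.

If $V\subseteq\operatorname{conv}A_i+2\varepsilon U$, we stop. Otherwise separation gives $u_{i+1}\in U^\circ$ with

$$\sup_Vu_{i+1}\ge b_{i+1}+2\varepsilon,\qquad b_{i+1}:=\max_{A_i}u_{i+1}\ge0.$$

We then set $H_{i+1}=\{x:u_{i+1}(x)>b_{i+1}+\varepsilon\}$.

*No point of $U$ lies in $L$ of the half-spaces.* Suppose that some point of $U$ lies in $H_{i_1},\dots,H_{i_L}$, where $i_1<\dots<i_L$. Put $F_l=\{i_1,\dots,i_l\}$ and $F_0=\emptyset$. Since $x_{F_{l-1}}\in A_{i_l-1}$ and $x_{F_l}\in H_{i_l}$, these two points are at distance at least $\varepsilon$. Their midpoint lies in $D_{F_{l-1}}$. By (6),

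$$m_{F_{l-1}}+c\varepsilon^q\le\tfrac12\big(m_{F_{l-1}}+m_{F_l}\big)+\tfrac12c\varepsilon^q.$$

Hence $m_{F_l}\ge m_{F_{l-1}}+c\varepsilon^q$ for every $l$. This gives $m_{F_L}\ge Lc\varepsilon^q>1$, which contradicts $\emptyset\ne D_{F_L}\subseteq U$.

*The covering estimate.* After each step, the functions $(u_j-b_j-\varepsilon)^+/L$ constructed so far form a $(U,V,\varepsilon/L)$-system. Since $\delta$ is unbounded, the construction stops at some $M\ge0$, and

$$\delta(M+1)\le\max\{1,2KL/\varepsilon\},\qquad V\subseteq\operatorname{conv}A_M+2\varepsilon U.$$

We now use Maurey's empirical method [14]. Put $p'=p/(p-1)$ and $n=\lceil(2T/\varepsilon)^{p'}\rceil$. For $x\in\operatorname{conv}A_M$, take independent $A_M$-valued random vectors $\xi_1,\dots,\xi_n$ with mean $x$. Symmetrization and (6) give

$$\mathbb E\Big\|x-\frac1n\sum_i\xi_i\Big\|\le2Tn^{-1/p'}\le\varepsilon.$$

Thus $x$ is within $\varepsilon$ of an average of $n$ points of $A_M$, and $N(V,3\varepsilon U)\le(M+1)^{Ln}$.

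Let $\gamma=q+p'+1$, which does not depend on $U$. As $\varepsilon\to0$ we have $Ln=O(\varepsilon^{-q-p'})$ and $\delta(M+1)=O(\varepsilon^{-q-1})$. For small $\varepsilon$, therefore,

$$\delta\big(N(V,3\varepsilon U)^{(3\varepsilon)^\gamma}\big)\le\delta(M+1)\le(3\varepsilon)^{-\gamma}.$$

So (E$_\gamma$) holds, and Lemma 2.4 gives (E). ∎

Together, these statements give our main result.

**Theorem 4.7.** *Let $X$ be a Fréchet space, and let $C$ be a closed generating cone with empty interior in a separable Banach space. Then*

$$\text{(E)}\ \Longrightarrow\ \text{(LB)}\ \Longrightarrow\ X\text{ is a Schwartz space}.$$

*Moreover,* (LB) *and* (E) *are equivalent in each of the following cases:*

1. *$X$ embeds into a countable power of a uniformly convex Banach space;*
2. *the sequence $\delta(n)$ is bounded;*
3. *$\delta(n)\ge cn^\beta$ for some $c,\beta>0$ and all $n$.*

*Proof.* The two implications are Theorem 3.3 and Proposition 4.4. In case 2, (E) is the Schwartz property. Case 3 is Proposition 4.5. Case 1 follows from case 2 and Proposition 4.6. ∎

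We recall Mityagin's theorem [11]: $X$ is nuclear if and only if there is $\rho>0$ such that every $U\in\mathcal U$ admits $V\in\mathcal U$ with $\log N(V,\varepsilon U)=O(\varepsilon^{-\rho})$.

**Corollary 4.8.**

1. *Let $X$ be an infinite-dimensional Banach space, or any Fréchet space that is not a Schwartz space, and let $Z$ be separable. Then* (LB) *holds if and only if $\operatorname{int}C\ne\emptyset$.*
2. *If $X$ is nuclear,* (LB) *holds for every closed generating cone in every Banach space. Conversely, if* (LB) *holds for the usual cone of one infinite-dimensional $L_p$, $1\le p<\infty$, then $X$ is nuclear.*
3. (LB) *holds for the usual cone of $c_0$ if and only if $X$ is a Schwartz space.*

*Proof.* Parts 1 and 3 follow from Theorem 4.7, together with [9] for cones with interior points. If $X$ is nuclear, then $N(V,\varepsilon U)^{\varepsilon^{\rho+1}}\le2$ for small $\varepsilon$. Hence (E) holds for every cone, and Theorem 3.3 applies. Conversely, (LB) for $L_p$ implies (E) by Proposition 4.5. Since $\delta(n)=n^{1/p}$, this gives $\log N(V,\varepsilon U)=O(\varepsilon^{-2})$, so $X$ is nuclear. ∎

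For a convex map and a point of its domain, the relevant part of the diagram in [9] now reads as follows. Here u.s.c. stands for upper lattice-semicontinuity, and $C^-$-u.s.c. for upper semicontinuity of all scalarizations.

$$\text{u.s.c.}\iff\text{l-b.a.}\ \ \underset{\operatorname{int}C\ne\emptyset\ \text{ or (E)}}{\rightleftarrows}\ \ \text{l.c.}\iff\text{eff.}\iff C^-\text{-u.s.c.}$$

**Remark 4.9.** Theorem 3.3 applies in particular to $g+C$ for a continuous $C$-convex operator $g$. The map $g$ in Lemma 4.2 is continuous on $U$, being a uniform limit of continuous maps. For unbounded $\delta$, all the necessity statements therefore hold already for single-valued convex operators.

The following example shows that (E) describes thresholds strictly between the Schwartz property and nuclearity. It also shows that (E) is not necessary for arbitrary pairs $(X,C)$. We do not have a single criterion covering all pairs.

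**Example 4.10.** Put $p_n=\log n/\log\log\log n$, and choose $n_0$ so large that $(p_n)_{n\ge n_0}$ is increasing and at least $1$. Let $Z$ be the $c_0$-sum of the spaces $\ell_{p_n}^n$, $n\ge n_0$, with the coordinatewise order.

For $m\ge n_0$, the supremum of $m$ elements of $B_+$ has norm at most $\min\{m,n\}^{1/p_n}\le\log\log m$ in block $n$. The unit vectors of block $m$ give equality. Hence $\delta(m)=\log\log m$ for $m\ge n_0$.

For $1\le\alpha_n\uparrow\infty$ and $1\le p<\infty$, let $X_p$ be the Fréchet space of sequences for which all the norms

$$\|x\|_j=\|(\alpha_n^jx_n)_n\|_{\ell_p},\qquad j\ge0,$$

are finite. Denote their unit balls by $U_j$. Then $X_p$ is a Schwartz space, and we have the following criteria.

| Property | Holds if and only if, for some $b,c>0$ and all large $n$, |
|---|---|
| $X_p$ is nuclear | $\alpha_n\ge cn^b$ |
| (LB) for $X_p$, $1<p<\infty$ | $\alpha_n\ge c(\log n)^b$ |
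| (LB) for $X_1$ | $\alpha_n\ge c(\log\log n)^b$ |

To verify this, let $\nu(t)=|\{n:\alpha_n\le t\}|$. For $r\ge1$ and $0<\varepsilon\le1$, let $F$ be spanned by the first $\nu(\varepsilon^{-1/r})$ unit vectors. Then $F\cap\varepsilon U_j\subseteq U_{j+r}\subseteq F+\varepsilon U_j$. The coordinate projection onto $F$ is contractive, so comparison of volumes gives

$$N(U_{j+r},2\varepsilon U_j)\le(5/\varepsilon)^{\nu(\varepsilon^{-1/r})},\qquad N\big(U_{j+r},\tfrac\varepsilon2U_j\big)\ge2^{\nu(\varepsilon^{-1/r})}.$$

Thus nuclearity means that $\nu(t)$ grows at most polynomially, and (E) means that $\log\nu(t)$ does. This holds for every $p$. It proves the first row and, by Theorem 4.7, the second.

The condition in the third row says that $\delta(n)=O(\alpha_n^r)$ for some integer $r\ge1$. Suppose that (LB) holds for $X_1$. Choose $V\prec U_0$, and then $\lambda>0$ and $r$ with $\lambda U_r\subseteq V$. The functions $|x_1|,\dots,|x_n|$ form a $(U_0,V,\lambda\alpha_n^{-r})$-system, which gives the condition.

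Conversely, assume the condition. Apply Lemma 3.1 to $U\supseteq\lambda U_j$ with

$$V=\lambda U_{j+r+1},\qquad A_k=\{0\}\cup\{\lambda\alpha_n^{-j}e_n:2^k\le\alpha_n<2^{k+1}\},\qquad t_k=2^{-k(r+1)}.$$

The $k$-th block of any $x\in V$ belongs to $t_k\operatorname{aco}A_k$, and $\delta(|A_k|)=O(2^{kr})$. Hence (LB) holds.

## 5 An estimate for the multipliers in the fundamental duality formula

Let $D$ be a Hausdorff locally convex space of decisions, and regard $X$ as the space of perturbations. Let $\Phi:D\times X\to\mathcal F(Z,C)$ be convex. The regularity condition in the duality theorem of [9, Section 4] is that, for some $(d_0,0)\in\operatorname{dom}\Phi$, all scalarizations of $\Phi(d_0,\cdot)$ are upper semicontinuous at zero. The dual solution constructed there consists of *multipliers* $x^*_{z^*}\in X^*$ satisfying

$$\inf_{d,x}\big[\varphi_{(\Phi,z^*)}(d,x)-x^*_{z^*}(x)\big]=\inf_d\varphi_{(\Phi,z^*)}(d,0). \tag{7}$$

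The regularity condition treats each weight $z^*$ separately. Under (E), all the multipliers nevertheless obey one estimate that is linear in the weight.

**Corollary 5.1.** *Assume* (E) *and the regularity condition above. Suppose that there is $b\in Z$ with $\Phi(d,0)\subseteq b+C$ for all $d\in D$. Then there are $U\in\mathcal U$ and $e\in C$ such that every multiplier satisfies*

$$|x^*_{z^*}|_U\le-z^*(e)\qquad(z^*\in C^-\setminus\{0\}).$$

*In particular, $\sum_i|x^*_{z_i^*}|_U\le\|e\|\,\|\sum_iz_i^*\|$ for every finite family of weights.*

*Proof.* By Lemma 2.1 and Theorem 3.3, there are $U\in\mathcal U$ and $a\in Z$ with $a\in\Phi(d_0,x)$ for all $x\in U$. Put $e=a-b\in C$. The right side of (7) is finite and at least $-z^*(b)$. For $x\in U$ we obtain

$$x^*_{z^*}(x)\le\varphi_{(\Phi,z^*)}(d_0,x)+z^*(b)\le-z^*(a)+z^*(b)=-z^*(e).$$

Taking the supremum over $U$ proves the first assertion, and summation proves the second. ∎
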